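# Serial Lot-Sizing with Stationary Capacities and Concave Costs: An $O(T^7)$ Algorithm for Two Echelons and Hardness for Many

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider lot-sizing over $T$ periods in a serial supply chain with stationary capacities, concave costs, demand at the last echelon, and zero initial and final inventories. Running times count arithmetic operations and cost evaluations. For two echelons with one capacitated vehicle each, we give an exact $O(T^7)$ algorithm, improving the $O(T^{10})$ bound stated by Kulkarni and Bansal. The bound is $O(T^{2n+3})$ for any fixed fleet with $n$ capacitated vehicles, at least one of them inbound. For a fixed number $L$ of echelons and a fixed fleet with $K$ distinct finite capacities, we obtain $O(T^{(K+1)L+1}\log T)$, improving the $O(T^{4(K+1)L+1})$ bound of Ahmed, He, Li and Nemhauser. When $L$ is part of the input, the problem is strongly NP-hard even if all capacities are equal, which settles a case those authors left open. Under the Exponential Time Hypothesis, the best possible exponent of $T$ with one capacitated vehicle per echelon is $\Theta(L^2)$.

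*Key words:* multi-echelon lot-sizing, capacitated transportation, concave costs, dynamic programming, Monge matrices, computational complexity

## 1. Introduction

A product that moves from a supplier through a warehouse to a retailer usually meets a capacity limit on both legs. The two limits interact. A small outbound vehicle forces early deliveries, and these determine when the warehouse must be replenished. Whether the resulting two-echelon lot-sizing (2-ELS) problem is polynomially solvable was asked by van Hoesel et al. (2005). Ahmed et al. (2016) and Kulkarni and Bansal (preprint) address this question with algorithms of high degree. We lower the degree and determine how it must grow with the number of echelons.

As is customary, vehicles and machines are both called *modules*. Flow into the first echelon is *production*, and flow into a later echelon is *transportation*.

### 1.1. Problem Definition and Contributions

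There are $L$ echelons and $T$ periods, with demand $d_t\ge 0$ at echelon $L$. Echelon $e$ is supplied by a nonempty set $\mathcal M_e$ of modules with stationary capacities $C^{e,i}\in(0,\infty]$. Module $i$ carries $x_t^{e,i}$ units in period $t$, and echelon $e$ ends that period with inventory $s_t^e$. Writing $x_t^e=\sum_i x_t^{e,i}$ and $x_t^{L+1}=d_t$, the problem is

$$\text{Minimize }\sum_{t=1}^T\sum_{e=1}^L\Big(h_t^e(s_t^e)+\sum_{i\in\mathcal M_e}c_t^{e,i}(x_t^{e,i})\Big)\tag{$\mathcal P_L$}$$

$$\text{s.t.}\quad s_{t-1}^e+x_t^e=s_t^e+x_t^{e+1},\qquad 0\le x_t^{e,i}\le C^{e,i},\qquad s_t^e\ge0,\qquad s_0^e=s_T^e=0 .$$

All cost functions are real-valued and concave. This includes setup costs, since $q\,\mathbf 1[x>0]$ is concave on $x\ge0$ for $q\ge 0$.

Let $n$ be the number of modules with finite capacity, and let $K\le n$ be the number of distinct finite capacities. In our upper bounds, an arithmetic operation, comparison or cost evaluation takes unit time, and $L$ and the number of modules are fixed.

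We use the problem names of Kulkarni and Bansal. P and T stand for production and transportation, and C and U for capacitated and uncapacitated. A numeral counts modules, and "-O" adds an uncapacitated outsourcing module to both echelons. Thus $L$-ELS-PCTC has one capacitated module per echelon.

**Contributions of this paper.**

(i) If the first echelon has a capacitated module, $\mathcal P_2$ is solvable in $O(T^{2n+3})$ time (Theorem 3). Table 1 lists the consequences.

(ii) For fixed $L$, $\mathcal P_L$ is solvable in $O(T^{(K+1)L+1}\log T)$ time (Theorem 4).

(iii) When $L$ is part of the input, $L$-ELS-PCTC is strongly NP-hard. This holds for $K=2$ with setup and linear costs, and for $K=1$ with fixed charges on inventory (Theorem 5).

(iv) Under the Exponential Time Hypothesis (ETH), the exponent of $T$ for $L$-ELS-PCTC must grow quadratically in $L$. This matches (ii) up to a constant factor (Theorem 5).

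| Problem | $n$ | Earlier bound | Reference | Theorem 3 |
|---|---|---|---|---|
| 2-ELS-PCTC | 2 | $O(T^{10})$ | Kulkarni and Bansal (preprint) | $O(T^7)$ |
| 2-ELS-PCTC-O | 2 | $O(T^{13})$ | same | $O(T^7)$ |
| 2-ELS-PC2TC | 3 | $O(T^{13})$ | same | $O(T^9)$ |
| 2-ELS-2PCTC | 3 | $O(T^{16})$ | same | $O(T^9)$ |
| 2-ELS-PCTU | 1 | $O(T^6)$ | Hwang et al. (2016) | $O(T^5)$ |
| 2-ELS-PCTU with outsourced production | 1 | $O(T^8)$, no production setups | Sargut and Romeijn (2007) | $O(T^5)$ |
| 2-ELS-$n$PCTU | $n\ge1$ | $O(T^{4n+4})$ | Kulkarni and Bansal (2022) | $O(T^{2n+3})$ |

**Table 1.** Running times for two echelons. The first four rows quote the preprint. We have not consulted its journal version.

**Organization of the paper.** Section 2 discusses earlier work. Section 3 treats two echelons, and Section 4 any fixed number. Section 5 proves the lower bounds, and Section 6 lists what remains open.

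## 2. Literature Review

**Single-Echelon Problems.** With time-varying capacities the problem is NP-hard (Florian et al. 1980). With a stationary capacity it is solvable in $O(T^4)$ time (Florian and Klein 1971).

We borrow two ideas from this literature. The first is to run a dynamic program over cumulative production levels generated from cumulative demands and capacities (Kırca 1990, Mehiri et al. 2026). The second is Monge matrix searching, which Aggarwal and Park (1993) applied to lot-sizing. Papadopoulos (2026) uses it for the piecewise concave model of Koca et al. (2014), in one variant by covering the feasible transitions with Monge rectangles. Our Lemma 1 is a version of that technique for matrices with one short side.

**Multi-Echelon Problems.**

*Capacities on production only.* Zangwill (1969) solved the uncapacitated serial problem. For 2-ELS-PCTU, work by Kaminsky and Simchi-Levi (2003) and van Hoesel et al. (2005) led to the $O(T^6)$ algorithm of Hwang et al. (2016). Hwang et al. (2013) solve $L$-ELS-PCTU in $O(LT^8)$ time. By Theorem 5, such polynomial dependence on $L$ cannot extend to capacities in all echelons unless P = NP.

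*Capacities in all echelons.* Goisque and Rapine (2017) give an $O(T^5)$ algorithm for two echelons with equal capacities, under a non-speculative condition on costs. For a batch-delivery cost model with identical batch sizes and capacities, they obtain an algorithm polynomial in both $L$ and $T$ (Goisque and Rapine 2016). Kulkarni and Bansal (preprint) allow unequal capacities, several modules and concave costs in two echelons.

The work closest to our Sections 4 and 5 is Ahmed et al. (2016), on concave-cost flows in grids. They also enumerate the values that can occur at extreme points and then proceed period by period. With one module per echelon, $\mathcal P_L$ is a flow problem on a grid with $L+1$ rows, and their Theorem 3.1 gives $O(T^{4(K+1)L+1})$ for fixed $L$. This is $O(T^{25})$ for 2-ELS-PCTC. Their Table 1 leaves open the case of constant $K$, a varying number of rows, and sources and sinks in two rows. Theorem 5 shows that this case is NP-hard.

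## 3. Exact Algorithm for Two Echelons

The feasible region is a polytope and the objective is concave, so a feasible instance has an optimal extreme point. We first restrict the cumulative quantities at extreme points, and then the transitions between them.

### 3.1. Definitions and Structure of Extreme Points

The definitions and Theorem 1 apply to every $L$.

**Definition 1 (Cumulative quantities).** Let $D_t=\sum_{\tau\le t}d_\tau$ and $X_t^e=\sum_{\tau\le t}x_\tau^e$. Then $s_t^e=X_t^e-X_t^{e+1}$, where $X_t^{L+1}=D_t$.

**Definition 2 (Fractional period).** A module is *fractional* in period $t$ if $0<x_t^{e,i}<C^{e,i}$. Period $t$ is *fractional in echelon $e$* if some module of that echelon is fractional in it.

**Definition 3 (Link graph).** The *link graph* of a feasible solution has nodes $(e,t)$ for $1\le e\le L$ and $0\le t\le T$.

- A *horizontal link* joins $(e,t-1)$ and $(e,t)$ if period $t$ is not fractional in echelon $e$.
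- A *vertical link* joins $(e,t)$ and $(e+1,t)$ if $e<L$ and $s_t^e=0$.
- Node $(e,t)$ is an *anchor* if $t\in\{0,T\}$, or if $e=L$ and $s_t^L=0$. At an anchor, $X_t^e=D_t$.
- A *run* of echelon $e$ is a maximal interval of indices $t$ whose nodes $(e,t)$ are connected by horizontal links.

With sums taken over the capacitated modules, define

$$\Lambda=\Big\{\sum k_{e,i}C^{e,i}:k_{e,i}\in\mathbb Z,\ |k_{e,i}|\le T\Big\},\qquad V=\big(\{D_0,\dots,D_T\}+\Lambda\big)\cap[0,D_T].$$

**Theorem 1.** *Every extreme point of $\mathcal P_L$ has the following properties.*

*(a) Each echelon has at most one fractional module in each period.*

*(b) Every component of the link graph contains an anchor.*

*(c) The values of $X$ at two nodes of one component differ by an element of $\Lambda$, and every $X_t^e$ lies in $V$.*

*Proof.* (a) A small amount could be moved in either direction between two fractional modules, which is impossible at an extreme point.

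(b) Suppose a component $Z$ has no anchor, and add $\varepsilon$ to $X$ at all its nodes. The values at $t=0$ and $t=T$ are unchanged. A flow $x_t^e$ changes only if exactly one of $(e,t-1)$ and $(e,t)$ is in $Z$. That period is then fractional, and its fractional module absorbs the change.

For $e<L$, the inventory $s_t^e$ changes only if exactly one of $(e,t)$ and $(e+1,t)$ is in $Z$. The inventory $s_t^L$ changes only if $(L,t)\in Z$. In both cases the inventory is positive. The perturbed solution is therefore feasible for small $\varepsilon$ of either sign, a contradiction.

(c) A vertical link preserves $X$. A horizontal link changes it by the total capacity of a set of capacitated modules of that echelon. A simple path has at most $T$ horizontal links in each echelon, which proves the first claim. The second follows from (b). □

For the rest of this section, let $L=2$ and write $X_t=X_t^1$ and $Y_t=X_t^2$. Define $\Lambda_2$ like $\Lambda$, but using only the modules of echelon 2. It is $\{0\}$ if none of them is capacitated. Put

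$$U=V\cap\big(\{D_0,\dots,D_T\}+\Lambda_2\big),\qquad N(z)=U\cup\big(V\cap(z+\Lambda)\big)\quad(z\in V).$$

If echelon 1 has a capacitated module, these sets have $O(T^n)$ elements, against $O(T^{n+1})$ for $V$. The next theorem shows that every fractional period involves one of them.

**Theorem 2.** *At an extreme point of $\mathcal P_2$, the following hold for every period $t$.*

*(a) If $t$ is fractional in echelon 1, then $Y_{t-1}\in U$ or at least one of $X_{t-1},X_t$ lies in $N(Y_{t-1})$.*

*(b) If $t$ is fractional in echelon 2, then at least one of $Y_{t-1},Y_t$ lies in $N(X_t)$.*

*Proof.* Call $\tau$ a *contact* if $s_\tau^1=0$. By Theorem 1(b), a run without an anchor contains a contact. If a run of echelon 2 has an anchor, all its $Y$-values lie in $U$.

(a) Let $R$ be the run of echelon 2 containing $t-1$. If $R$ has an anchor, then $Y_{t-1}\in U$. Otherwise choose a contact $\tau\in R$.

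Suppose $\tau\le t-1$. Let $R'$ be the run of echelon 1 containing $t-1$. It ends at $t-1$ because period $t$ is fractional. Either $\tau\in R'$, or $R'\subseteq\{\tau+1,\dots,t-1\}\subseteq R$. In the second case $R'$ has no anchor, so it contains a contact. In both cases $R$ and $R'$ share a contact, and Theorem 1(c) gives $X_{t-1}-Y_{t-1}\in\Lambda$.

Suppose $\tau\ge t$. Let $R'$ be the run of echelon 1 that starts at $t$. Either $\tau\in R'$, or $R'\subseteq\{t,\dots,\tau-1\}\subseteq R$. The same argument gives $X_t-Y_{t-1}\in\Lambda$.

(b) Let $R^-$ and $R^+$ be the runs of echelon 2 that end at $t-1$ and start at $t$. If either has an anchor, then $Y_{t-1}$ or $Y_t$ lies in $U\subseteq N(X_t)$. Otherwise choose contacts $\tau^-\in R^-$ and $\tau^+\in R^+$.

Let $R'$ be the run of echelon 1 containing $t$. If $R'$ contains neither $\tau^-$ nor $\tau^+$, it lies strictly between them. It then has no anchor and contains a contact, which belongs to $R^-\cup R^+$. In every case $R'$ shares a contact with $R^-$ or $R^+$, and Theorem 1(c) applies. □

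**Remark 1.** Production quantities can depend on the transportation capacity. Take $T=2$, demands $(0,2)$, production capacity 3 and transportation capacity 1, and let the only cost be $s_1^1$. One unit must be shipped in each period, so the unique optimal production plan is $(1,1)$.

Definition 6 of Kulkarni and Bansal (preprint) restricts production to zero, the capacity, or a sum of consecutive demands reduced modulo the capacity. Here these values are 0, 3 and 2, so the restriction as written excludes the optimum. We do not use their decomposition into subplans.

### 3.2. Computing One Transition for All States

A *pattern* of echelon $e$ consists of a set $S$ of its capacitated modules and one further module $i\notin S$. Let $C(S)$ be the total capacity of $S$. The pattern carries a quantity $x\in[C(S),C(S)+C^{e,i}]$ by filling the modules in $S$, putting the remainder on $i$, and leaving the others unused. Its cost is concave in $x$ on this interval.

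Let $Q_t^e(x)$ be the least cost in period $t$ of a pattern carrying $x$, or $\infty$ if there is none. There are $O(1)$ patterns, and by Theorem 1(a) extreme points use only patterns.

A matrix is *Monge* if $m_{ij}+m_{i'j'}\le m_{ij'}+m_{i'j}$ whenever $i<i'$ and $j<j'$. We use the following result of Aggarwal et al. (1987): given constant-time access to its entries, all row minima of a $p\times q$ Monge matrix can be located in $O(p+q)$ time.

**Lemma 1.** *Let $\mathcal A,\mathcal B$ be nonempty sorted finite sets of reals, and let $m=\min(|\mathcal A|,|\mathcal B|)$. Let $f:\mathcal A\to\mathbb R\cup\{\infty\}$, and let $\varphi$ be concave on an interval $I$. For any integer $\beta\ge2$, the values*

$$\min\{f(a)+\varphi(b-a):a\in\mathcal A,\ b-a\in I\},\qquad b\in\mathcal B,$$

*and their minimizers can be computed in $O\big((|\mathcal A|+|\mathcal B|+\beta^2m)(1+\log_\beta m)\big)$ time.*

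*Proof.* Discard each $a$ with $f(a)=\infty$. Call $(a,b)$ *admissible* if $b-a\in I$. If $a<a'$, $b<b'$ and all four pairs are admissible, concavity gives

$$\varphi(b-a')+\varphi(b'-a)\le\varphi(b-a)+\varphi(b'-a').$$

Indeed, the arguments on the right lie between those on the left and have the same sum. Hence $f(a)+\varphi(b-a)$ is Monge on any rectangle of admissible pairs, with rows $b$ increasing and columns $a$ decreasing.

Place the smaller set, in order, at the leaves of a $\beta$-ary tree of depth $\rho=O(1+\log_\beta m)$. A *bundle* is the set of leaves below some consecutive children of one node. A leaf lies in at most $\beta^2$ bundles per level, so the bundles have total size at most $\rho\beta^2m$.

The admissible partners of an element of the larger set form an interval of leaves, and a linear scan finds all these intervals. Each interval splits into at most $2\rho$ bundles, found in $O(\rho)$ time by ascending from its two ends. For each bundle, list in order the elements whose intervals use it.

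A bundle and its list form an admissible rectangle, and these rectangles cover all admissible pairs. Their side lengths sum to at most $\rho\beta^2m+2\rho(|\mathcal A|+|\mathcal B|)$. Search each rectangle and keep the best value for each $b$. □

### 3.3. Computing an Optimal Solution

In each period we update production first and transportation second. Let $\Sigma_e$ be the set of all values $C(S)$, where $S$ is any set of capacitated modules of echelon $e$. Set $F_0(0,0)=0$, and $F_0=\infty$ elsewhere on $V^2$. For $t=1,\dots,T$ and $X,Y\in V$, define

$$E_t(X,Y)=\min_{X'}\big\{F_{t-1}(X',Y)+Q_t^1(X-X')\big\},\tag{1}$$

where $X'\in V$ must satisfy at least one of

$$X-X'\in\Sigma_1,\qquad X'\in N(Y),\qquad X\in N(Y),\qquad Y\in U.\tag{2}$$

If $X\ge Y\ge D_t$, define

$$F_t(X,Y)=h_t^1(X-Y)+h_t^2(Y-D_t)+\min_{Y'}\big\{E_t(X,Y')+Q_t^2(Y-Y')\big\},\tag{3}$$

where $Y'\in V$ must satisfy at least one of

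$$Y-Y'\in\Sigma_2,\qquad Y'\in N(X),\qquad Y\in N(X).\tag{4}$$

Otherwise set $F_t(X,Y)=\infty$. The algorithm returns $F_T(D_T,D_T)$ and traces back the minimizers.

**Theorem 3.** *Fix the number of modules. If $n$ of them are capacitated, including at least one in the first echelon, this algorithm solves $\mathcal P_2$ in $O(T^{2n+3})$ time. In particular, it solves 2-ELS-PCTC and 2-ELS-PCTC-O in $O(T^7)$ time.*

*Proof.* See Appendix A.

## 4. Exact Algorithm for a Fixed Number of Echelons

For general $L$ we again update one echelon at a time, but allow all transitions within $V$. Set $F_0(0,\dots,0)=0$, and $F_0=\infty$ elsewhere on $V^L$. Let $F_{t,0}=F_{t-1}$, and for $e=1,\dots,L$ define

$$F_{t,e}(z)=\min_{z'\in V}\big\{F_{t,e-1}(z_1,\dots,z_{e-1},z',z_{e+1},\dots,z_L)+Q_t^e(z_e-z')\big\}.\tag{5}$$

With $z_{L+1}=D_t$, put $F_t(z)=F_{t,L}(z)+\sum_eh_t^e(z_e-z_{e+1})$ if $z_1\ge\dots\ge z_{L+1}$, and $F_t(z)=\infty$ otherwise.

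**Theorem 4.** *For fixed $L$ and a fixed number of modules with $K$ distinct finite capacities, this recursion solves $\mathcal P_L$ in $O(T^{(K+1)L+1}\log T)$ time.*

*Proof.* See Appendix B.

## 5. Lower Bounds for Many Echelons

In this section echelon $e$ has one module, of integer capacity $C_e\ge M$, where $M$ is a positive integer chosen later. We make the supply chain verify a system of binary equations. Groups of echelons store partial sums in their cumulative quantities modulo $M$. The quotients by $M$ carry one binary decision to all groups at once.

### 5.1. Programs and Their Encoding

**Definition 4 (Program).** A *program* is a sequence of $\Phi$ *phases*. Each phase specifies:

- a nonnegative integer demand;
- for each echelon, one of the modes *idle*, *forced*, *optional* and *free*;
- a set of echelons that must be *empty* at its end, which in the last phase is all of them;
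- a set of *charged* echelons.

An *execution* starts from zero and assigns values $X^1\ge\dots\ge X^L\ge X^{L+1}=D$ to the end of each phase, where $D$ is the demand so far. During a phase, $X^e$ increases by $0$ if idle, by $C_e$ if forced, by $0$ or $C_e$ if optional, and by any nonnegative amount if free. An empty echelon satisfies $X^e=X^{e+1}$. The *charge* of the execution is the sum of $X^e-X^{e+1}$ over all phases and their charged echelons.

**Lemma 2.** *Given a program and an integer $\Theta\ge0$, one can construct a threshold $\Theta'$ and an instance of $L$-ELS-PCTC with the same capacities, $T=3L\Phi$, and nonnegative integer setup, unit and linear holding costs, such that:*

*(a) if the optimal cost is at most $\Theta'$, some execution has charge at most $\Theta$;*

*(b) if some execution has charge at most $\Theta$ and all its free increases are at most $3M$, the optimal cost is at most $\Theta'$.*

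*Proof.* Give each phase $3L$ periods and place its demand in the last one. Periods $3e-2$, $3e-1$ and $3e$ of the phase form the *window* of echelon $e$. Attach a nonnegative penalty to each flow $x$ of echelon $e$:

- $C_e-x$ in the first period of a forced window;
- $C_e\mathbf 1[x>0]-x$ in the first period of an optional window;
- $0$ throughout a free window;
- $x$ in every other period.

Each inventory $s$ that must be empty at the end of a phase has penalty $s$. The objective is the sum of the charged end-of-phase inventories plus $W=\Theta+1$ times the total penalty.

Suppose its minimum is at most $\Theta$. An optimal extreme point is integral by Theorem 1(c), so all its penalties vanish. Its end-of-phase values form an execution with charge at most $\Theta$.

Conversely, given an execution as in (b), raise $X^e$ from its old value to its new value during its window. The echelons above already have their new values and those below still have their old ones, so inventories remain nonnegative. A free increase fits in three periods, and no penalty is incurred.

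Finally, add $W$ to every unit flow cost and drop the constant terms. Each echelon has total flow $D_T$, so the objective changes by a known constant. Adding this constant to $\Theta$ gives $\Theta'$. All coefficients are now nonnegative. □

### 5.2. A Program for Binary Equations

Consider a system $Ay=b$ of $r$ equations in binary unknowns. Assume that $A$ is a 0/1 matrix with no zero column and at most five ones per row, and that each $b_\ell$ is an integer between 0 and the sum of row $\ell$.

Choose integers $k,\kappa\ge1$, and put $H=\lceil r/(k\kappa)\rceil$ and $\gamma_j=6^{H(j-1)}$. Give each equation $\ell$ its own triple

$$(i_\ell,j_\ell,a_\ell)\in\{1,\dots,k\}\times\{1,\dots,\kappa\}\times\{0,\dots,H-1\}.$$

Let $w_\ell=6^{a_\ell}\gamma_{j_\ell}$ and $B_g=\sum_{\ell:\,i_\ell\ge g}w_\ell b_\ell$. For binary $y$, the system is equivalent to

$$\sum_{\ell:\,i_\ell\ge g}w_\ell(Ay)_\ell=B_g,\qquad g=1,\dots,k.\tag{6}$$

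To see this, subtract consecutive equations in (6). The weights with a given $i_\ell$ are distinct powers of 6, and their coefficients lie in $\{0,\dots,5\}$. Uniqueness of base-6 expansions gives the equivalence.

**Echelons.** There are $L=2k+\kappa+1$ echelons, in this order:

- the *control* echelon 1;
- echelons $u_g=1+g$, for $g=1,\dots,k$;
- $\kappa$ *special* echelons;
- echelons $v_g=k+\kappa+1+g$, for $g=1,\dots,k$.

The $j$th special echelon has capacity $M+\gamma_j$. All others have capacity $M$.

**Registers.** *Layout* $g$ divides echelons $2,\dots,L$ into $k$ consecutive *registers*. Register $i$ is $\{u_i\}$ for $i<g$, is $\{u_g,\dots,v_g\}$ for $i=g$, and is $\{v_i\}$ for $i>g$. Thus register $g$ holds all the special echelons. A phase that ends in layout $g$ requires echelons $u_g,\dots,v_g-1$ to be empty. Each register then has a single value of $X$.

**Instructions.** Echelons whose mode is not stated are free, and only the stated echelons are charged.

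- *Shift* from layout $g$ to layout $g'$, where $|g-g'|\le1$, is one phase with demand $M$. With $\mu=\min(g,g')$, the echelons $1,u_1,\dots,u_\mu,v_{\mu+1},\dots,v_k$ are forced.
- *Reset* is a Shift with $g'=g$, except that the control echelon is free.
- *Add$(g,j)$* consists of two phases in layout $g$.
  1. The first has demand 0, and the control is idle. The $j$th special echelon and $u_1,\dots,u_{g-1},v_{g+1},\dots,v_k$ are optional. Echelons $1,\dots,L-1$ are charged.
  2. The second has demand $M$, and the control is forced. Echelons $u_1,\dots,u_g,v_{g+1},\dots,v_k$ are optional. Echelons $2,\dots,L$ are charged.

**The program.** Start in layout 1.

*Step 1.* Process the columns $p$ of $A$ in turn. For column $p$, first perform a Reset. Then, for each $\ell$ with $A_{\ell p}=1$, repeat the following $6^{a_\ell}$ times: for $g=1,\dots,i_\ell$ in order, shift until layout $g$ is reached and perform Add$(g,j_\ell)$.

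*Step 2.* Shift until layout $k$ is reached. Let $\lambda^*M$ be the demand so far.

*Step 3.* For $g=k,\dots,1$, perform a *test phase* that raises the cumulative demand to $\lambda^*M+B_g$. Echelons $1,\dots,u_g$ are idle, and echelons $u_g,\dots,L$ must be empty.

*Step 4.* In a last phase, raise the cumulative demand to $(\lambda^*+2)M$. All echelons are free and must be empty.

Let $G$ be the sum of $\gamma_j$ over all Add instructions performed. Neither $G$ nor $\Phi$ depends on $M$, so we may set

$$\Theta=\Phi G,\qquad M=\Theta+G+1.$$

Since $0\le B_k\le\dots\le B_1\le G$, all demands are nonnegative.

**Lemma 3.** *If some execution has charge at most $\Theta$, then $Ay=b$ has a binary solution. Conversely, a binary solution yields an execution with charge at most $\Theta$ whose free increases are at most $3M$.*

*Proof.* Take an execution with charge at most $\Theta$. We claim that between the instructions of Steps 1 and 2, when $D=\lambda M$, register $i$ has value $\lambda M+f_i$. Here $f_i$ is the sum of $\gamma_j$ over some of the instructions Add$(i,j)$ performed so far, so $0\le f_i\le G$.

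The claim holds initially. In a Shift or Reset, each register has a forced echelon of capacity $M$ that belongs to it in both layouts. These instructions therefore preserve every $f_i$.

Consider Add$(g,j)$. Let $\eta_i\in\{0,1\}$ indicate whether the optional echelon of register $i$ moves in the first phase. That register then has value $(\lambda+\eta_i)M+f_i'$, where $f_g'=f_g+\eta_g\gamma_j$ and $f_i'=f_i$ for $i\ne g$. All $f_i'$ lie in $[0,G]$.

The charge of this phase is $X^1-X^L\le\Theta$. Hence $X^1$ exceeds each register value by an amount in $[0,\Theta]$. Since $G+\Theta<M$,

$$\eta_i=\big\lfloor(X^1-D)/M\big\rfloor\qquad\text{for every }i.\tag{7}$$

The charge of the second phase is $X^2-D\le\Theta$, so every register ends that phase in $[(\lambda+1)M,(\lambda+1)M+\Theta]$. Its increase during the phase is $0$ or $M$, so its value is $(\lambda+1)M+f_i'$. This proves the claim.

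In Steps 1 and 2, only a Reset can change $X^1-D$. By (7), all Add instructions of column $p$ therefore use the same bit, which we call $y_p$. After Step 2,

$$f_g=\sum_{\ell:\,i_\ell\ge g}w_\ell(Ay)_\ell .$$

Echelon $u_g$ then stays idle up to and including test $g$, which forces $f_g=B_g$. Thus (6) holds and $Ay=b$.

For the converse, let $y$ be a binary solution. At the Reset of column $p$, set $X^1=D+y_pM+G$. In each Add of that column, take the optional steps in the first phase if $y_p=1$, and in the second phase otherwise. Give every echelon the value of its register.

Each $\gamma_j$ is added to the registers in the order $1,2,\dots$, so $G\ge f_1\ge\dots\ge f_k\ge0$ at all times. Consequently $X^1\ge\dots\ge X^L\ge D$ after every phase.

It remains to check the free increases and the charge. In a Shift or Reset, a free register echelon increases by an amount in $[M-G,M+G]$. In an Add it increases by $0$, $M$ or $M+\gamma_j\le 2M$. At a Reset the control increases by an amount in $[0,3M]$. By (6), the tests are passed by raising the echelons below $u_g$ to $\lambda^*M+B_g$, an increase in $[0,G]$. The last phase needs increases in $[0,2M]$.

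The two phases of an Add have charges $G-f_k$ and $f_1$, and no other phase is charged. The total is at most $\Phi G=\Theta$. □

### 5.3. Hardness Results

We use ETH in the following form, which is equivalent to the usual one by the sparsification lemma (Impagliazzo et al. 2001). There is a constant $c>0$ such that 3-SAT cannot be decided in $O(2^{cr})$ time, where $r$ is the number of variables plus clauses.

**Theorem 5.** *(a) With $L$ part of the input, $L$-ELS-PCTC is strongly NP-hard, even with two distinct capacities, setup-plus-linear flow costs and linear holding costs.*

*(b) It is also strongly NP-hard when every capacity equals 1, flow costs are linear, and each holding cost is a fixed charge plus a linear term.*

*(c) Assume ETH. There is a constant $\delta>0$ such that the following holds for all fixed $k,\kappa\ge1$ with $k\kappa\ge1/\delta$. Instances with $2k+\kappa+1$ echelons, $\kappa+1$ distinct capacities, integer data and costs as in (a) cannot be solved in time $T^{\delta k\kappa}$ times a polynomial in the bit length of the largest input number.*

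*Proof.* See Appendix C.

Take $k=\lfloor(L-1)/3\rfloor$ and $\kappa=L-1-2k\ge k$. Under ETH, part (c) then requires an exponent $\Omega(L^2)$ for $L$-ELS-PCTC, while Theorem 4 gives $O(T^{L^2+L+1}\log T)$. The best exponent is therefore $\Theta(L^2)$ under ETH.

## 6. Concluding Remarks

With stationary capacities and concave costs, 2-ELS-PCTC can be solved in $O(T^7)$ time, and uncapacitated outsourcing does not raise this bound. For longer chains, capacities in every echelon rule out a running time polynomial in both $L$ and $T$, unless P = NP.

Two questions remain. Our lower bounds say nothing about $L=2$, so the exponent 7 may not be optimal. Theorem 5 also does not cover equal capacities combined with setup-plus-linear flow costs and linear holding costs. *Is that case polynomially solvable when $L$ is part of the input?*

## Appendices

### Appendix A: Proof of Theorem 3

*Correctness.* A finite value of $F_T(D_T,D_T)$ comes from a sequence of states and patterns. The patterns respect the capacities, and $X\ge Y\ge D_t$ makes the inventories nonnegative. The value is therefore the cost of a feasible plan.

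Conversely, take an optimal extreme point. Its states lie in $V^2$ by Theorem 1(c). A non-fractional period of echelon $e$ has flow in $\Sigma_e$, and Theorem 2 covers the fractional periods. Hence all its transitions satisfy (2) and (4). By Theorem 1(a), $Q_t^e(x_t^e)$ is at most the flow cost it actually incurs. Thus $F_T(D_T,D_T)$ is the optimal cost, and it is infinite exactly when the instance is infeasible.

*Preprocessing.* We have $|\Lambda|=O(T^n)$ and $|V|=O(T^{n+1})$. Echelon 2 has at most $n-1$ capacitated modules, so $|U|=O(T^n)$ and $|N(z)|=O(T^n)$. Sort $V$, $\Lambda$ and $U$, and build each sorted list $N(z)$ by merging. Also by merging, locate $z-\sigma$ in $V$ for every $z\in V$ and $\sigma\in\Sigma_1\cup\Sigma_2$. This takes $O(T^{2n+2})$ time in total.

*One period.* Fix $t$ and $Y$. We evaluate (1) for all $X$, treating the four conditions in (2) separately.

- The first gives $O(1)$ candidates for each $X$, for a total of $O(T^{n+1})$.
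- For the second and third, apply Lemma 1 to each pattern, with $(\mathcal A,\mathcal B)=(N(Y),V)$ and $(V,N(Y))$ respectively. Choose $\beta=\lceil\sqrt T\rceil+1$. Since $m=O(T^n)$, we have $\beta^2m=O(T^{n+1})$ and $\log_\beta m=O(1)$. The time is $O(T^{n+1})$.
- The fourth applies only when $Y\in U$. Lemma 1 with $\mathcal A=\mathcal B=V$ and $\beta=2$ takes $O(T^{n+1}\log T)$ time.

Summing over $Y$ gives

$$O\big(|V|\,T^{n+1}+|U|\,T^{n+1}\log T\big)=O(T^{2n+2}).$$

For fixed $X$, the three conditions in (4) are handled like the first three in (2), so (3) obeys the same bound. The $T$ periods take $O(T^{2n+3})$ time. □

### Appendix B: Proof of Theorem 4

As in Appendix A, a finite value of $F_T(D_T,\dots,D_T)$ is the cost of a feasible plan. By Theorem 1(a) and (c), the recursion includes an optimal extreme point. It therefore returns the optimal cost.

Grouping equal capacities writes each element of $\Lambda$ as an integer combination of $K$ numbers with coefficients of size $O(T)$. Hence $|V|=O(T^{K+1})$, and $V$ can be listed and sorted in $O(T^{K+1}\log T)$ time.

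Fix $t$, $e$ and the $L-1$ coordinates other than $z_e$. Lemma 1 with $\beta=2$, applied to each pattern, evaluates (5) for all $z_e$ in $O(|V|\log T)$ time. The total is $O(T|V|^L\log T)=O(T^{(K+1)L+1}\log T)$. □

### Appendix C: Proof of Theorem 5

We begin with the equations from the textbook reduction of 3-SAT to Subset Sum. Each literal has a binary unknown, and the two literals of each variable sum to 1. For each clause, its distinct literals and two new binary slack unknowns sum to 3. The system is solvable exactly when the formula is satisfiable. It meets the assumptions of Section 5.2, with $r$ equal to the number of variables plus clauses.

By Lemmas 2 and 3, the resulting lot-sizing instance has optimal cost at most $\Theta'$ exactly when the formula is satisfiable. The program has at most $5rk6^{H-1}$ Add instructions, each preceded by fewer than $k$ shifts. Therefore

$$\Phi=O(k^2r\,6^H),\qquad T=3L\Phi,$$

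and every number in the instance is bounded by a polynomial in $L$, $\Phi$ and $6^{H\kappa}$.

(a) Take $k=r$ and $\kappa=1$, so that $H=1$. The capacities are $M$ and $M+1$. The size of the instance and all its numbers are polynomial in $r$.

(b) We encode the program from (a) differently. Replace each echelon $e$ by two consecutive echelons $e'$ and $e''$ of capacity 1. In each phase, give the $2L$ echelons successive windows of $3M$ periods, and place the demand in the last period. Require zero flow outside the windows.

Echelon $e'$ must be empty at the end of every phase. Echelon $e''$ is unrestricted in its window and inherits the emptiness requirements and charges of $e$. The window of $e'$ implements the mode of $e$:

- *Idle:* all flows are 0.
- *Forced:* the first $C_e$ flows are 1 and the rest are 0.
- *Free:* the flows are unrestricted.
- *Optional:* all flows after the first $C_e$ are 0. The inventory $s$ of $e'$ at the end of the window costs $W(C_e\mathbf 1[s>0]-s)$, where $W=\Theta+1$.

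Enforce the prescribed flows and empty inventories by the linear penalties $x$, $1-x$ and $s$, each with weight $W(1+L\Phi D_T)$. Add the charged inventories to the objective as before.

The optional terms sum to at least $-WL\Phi D_T$. An integral solution with objective at most $\Theta$ therefore has no linear penalty. In each optional window, $s$ then equals the increase of $X^{e'}$ and lies in $[0,C_e]$. Its term is $0$ if $s\in\{0,C_e\}$ and at least $W$ otherwise. Since an optimal extreme point is integral, a minimum of at most $\Theta$ yields an execution with charge at most $\Theta$. The converse follows by raising each echelon in its own window, as in Lemma 2.

Finally, express each term $-Ws$ through the flows using the balance equations, and add a common constant to all unit flow costs to make them nonnegative. This shifts the objective by a known constant and gives costs of the stated form. The horizon $6ML\Phi$ and all numbers are polynomial in $r$.

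(c) Let $c$ be the constant in ETH and put $\delta=c/3$, so that $6^\delta<2^c$. Fix $k$ and $\kappa$ with $k\kappa\ge1/\delta$. The instance has $T=O(r\,6^{r/(k\kappa)})$ periods and numbers of $O(r)$ bits. It can be built in $6^{\delta r}r^{O(1)}$ time. An algorithm with the running time in (c) would then decide the formula in $6^{\delta r}r^{O(1)}=O(2^{cr})$ time, contradicting ETH. □
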